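# Enforcing Opacity by Delaying Sensors: The Exact Decidability Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can hide the secret states of a discrete event system by holding back sensor readings. This work asks whether any finite delay is enough. Each sensor delivers its readings in order, and a possibly nondeterministic scheduler chooses when they are released. The eavesdropper knows the scheduler and sees the released events, but not their timing. For live finite systems in which no sensor stays silent along a cycle, we classify all sensor architectures. With one sensor, or with at most three sensors that report one event each, the question is decidable in polynomial space, and the least delay and a finite-state scheduler are computable. For every other architecture the question is undecidable, and the least delay has no computable bound.

## I. Introduction

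A discrete event system is opaque if an outside observer can never be certain that it is in a secret state [1], [2]. Wang, Baldi, Yu and Yin [3] propose to obtain opacity by delaying observations. For a given delay $K$, they verify $K$-delayed opacity and synthesize sensor activation policies. Their definition explains a delayed observation by an undelayed run, and they leave the eavesdropper's perspective to future work. The delay bound is also part of the input in networked opacity [4] and in enforcement by shuffling observations [5]. In runtime enforcement [6], it comes from the lifetime of the secret.

This paper treats the delay as unknown and lets the eavesdropper know the delaying mechanism. Different sensors may be delayed by different amounts. We study two problems:

i) *Analysis:* does some finite delay make the system opaque?

ii) *Synthesis:* if so, what is the least delay, and how should the readings be released?

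Under the assumptions in the abstract, Theorem 1 determines exactly which architectures admit an algorithm. Its proof has three main parts.

- For any number of single-event sensors, enforceability is equivalent to a covering condition on strongly connected components (Theorem 2). The difficulty is that a run used to excuse a secret run may later become secret and need an excuse of its own. We show that the resulting delays need not accumulate.
- For three events, covering with some error implies covering with polynomial error (Theorem 3). This gives decidability, although comparing long-run event frequencies is not enough.
- The problem is undecidable for four single-event sensors, and for two sensors of which one reports two events (Theorem 4).

Several ideas come from earlier work. Public nondeterministic obfuscation appears in [7], and our procedure for a fixed delay adapts the knowledge-set method of [8]. Covering chains of components characterizes bounded edit distance between regular languages [9]. There, covering is language inclusion, and online repair needs a stronger condition. The undecidability proof uses counter-machine checkers in the style of [10]. It encodes a counter as a surplus of one letter, as done for resynchronizers of transducers in [11]. These ideas essentially yield the two-sensor case. The four-sensor case needs a further argument, because no order between distinct events is preserved. Finally, the existence of a suitable block length is decidable when letters are permuted inside fixed blocks [12]. Bounded delays have no such block boundaries.

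Section II gives the model and the main theorem. Section III treats one sensor and fixed delays. Section IV treats single-event sensors, Section V proves undecidability, and Section VI concludes.

## II. Preliminaries

Let $G=(X,E,\alpha,X_0)$ be a nondeterministic finite automaton with $N$ states, all accessible, and secret states $X_S\subseteq X$. Write $\alpha(s)$ for the set of states reached by a string $s$. The observable events are partitioned into nonempty sets,
$$E_o=\Sigma_1\cup\dots\cup\Sigma_m,$$
one for each *sensor*. This partition is the *architecture*. A sensor is *single-event* if $|\Sigma_i|=1$. The running example of [3] has two such sensors.

Let $P$ and $P_i$ be the natural projections onto $E_o$ and $\Sigma_i$. We write $\le$ for the prefix order and an overline for prefix closure. Put
$$L=P(\mathcal L(G)),\qquad L_{NS}=\{P(s)\mid \alpha(s)\not\subseteq X_S\},\qquad M=\overline{L_{NS}}.$$

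**Assumption 1.** Every state has an outgoing transition, and every cycle of $G$ contains an event of each sensor.

For one sensor, these are the usual assumptions of liveness and absence of unobservable cycles. Assumption 1 is in force throughout.

**Definition 1** (Scheduler). A *strategy* is a map $\sigma:L\to E_o^*$ such that $\sigma(\epsilon)=\epsilon$, $\sigma(w)\le\sigma(we)$, and $P_i(\sigma(w))\le P_i(w)$ for all $i$. It has *delay* $K$ if $P_i(w)\le P_i(\sigma(ww'))$ for all $i$ whenever $ww'\in L$ and $|w'|\ge K$. A *scheduler* with delay $K$ is a nonempty set $\Pi$ of strategies with delay $K$.

Thus $\sigma(w)$ is what has been released after the readings $w$. No event is inserted, deleted or altered. The eavesdropper knows $G$ and $\Pi$, but not which member of $\Pi$ is used.

A strategy has *capacity* $B$ if $|w|-|\sigma(w)|\le B$ for all $w$. Delay $K$ implies capacity $K$. Conversely, every sensor fires at least once in any $N$ consecutive events, so capacity $B$ implies delay $BN$. For the same reason, counting unobservable steps in the delay, as in [3], does not affect whether a finite delay exists.

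Released events are seen one at a time. A string $y$ is *displayed at $w$* under $\sigma$ if $y=\sigma(w)$, or if $w=w'e$ and $\sigma(w')<y\le\sigma(w)$.

**Definition 2** (Enforcement). A scheduler $\Pi$ *enforces opacity* if every string displayed at some $w\in L$ under a member of $\Pi$ is also displayed at some $v\in L_{NS}$ under a member of $\Pi$.

When $\Pi$ contains only the identity, this is current-state opacity.

**Problem 1.** Given $G$ and $X_S$, decide whether some scheduler with some finite delay enforces opacity.

**Example 1.** Let $G$ consist of a secret cycle labelled $e_1e_2$ and a disjoint non-secret cycle labelled $e_1e_1e_2e_2$, each starting at an initial state. If both events belong to one sensor, the secret is eventually revealed under any delay. With two sensors, the strategy $\sigma(w)=(e_1e_1e_2e_2)^{\lfloor |w|/4\rfloor}$ enforces opacity with delay $3$. □

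**Theorem 1.** *Fix an architecture, and consider systems satisfying Assumption 1.*

*i) If $m=1$, or if $m\le3$ and all sensors are single-event, then Problem 1 is in PSPACE. On positive instances, the least delay and a finite-state scheduler attaining it are computable.*

*ii) For every other architecture, Problem 1 is undecidable, and no computable function of $N$ bounds the least delay of the positive instances.*

## III. Opacity under Bounded Delays

### A. Output Languages

For $L'\subseteq L$, let $\mathrm{Out}_\Pi(L')$ be the set of prefixes of the strings $\sigma(w)$ with $\sigma\in\Pi$ and $w\in L'$.

**Lemma 1.** *If $\Pi$ enforces opacity, then*
$$\mathrm{Out}_\Pi(L)=\mathrm{Out}_\Pi(M).\tag{1}$$
*If a scheduler with delay $K$ satisfies (1), then some scheduler with delay $K+N$ enforces opacity.*

*Proof.* Every prefix of $\sigma(w)$ is displayed at a prefix of $w$. This gives the first claim.

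For the second, define a strategy $\sigma^y$ for each $\sigma\in\Pi$ and each string $y$. If $y$ is first displayed under $\sigma$ at step $t$, then $\sigma^y$ keeps its output equal to $y$ at steps $t,\dots,t+N-1$. At all other steps it agrees with $\sigma$. These strategies have delay $K+N$, and they display only strings in $\mathrm{Out}_\Pi(L)$.

By (1), any such string $y$ is first displayed at some $v\in M$ under some $\sigma\in\Pi$. Some run with observation $v$ can be continued to a non-secret state, and fewer than $N$ events suffice. Hence $vu\in L_{NS}$ for some $u$ with $|u|<N$, and $\sigma^y(vu)=y$. ∎

**Proposition 1.** *For one sensor, opacity is enforceable if and only if $L=M$. In that case delay $N$ suffices.*

*Proof.* Under any finite delay, $\mathrm{Out}_\Pi(L)=L$ and $\mathrm{Out}_\Pi(M)\subseteq M$. So (1) forces $L=M$. Conversely, if $L=M$, apply Lemma 1 to the identity. ∎

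**Remark 1.** With all sensors active, $K$-delayed opacity in the sense of [3] implies $L=M$: extend a run by $K$ events and apply the definition. The converse fails. Take an initial secret state with an $e_1$-loop and an $e_2$-transition to a non-secret state with an $e_2$-loop. Then $L=M$, but the system is not $K$-delayed opaque for any $K$.

### B. Synthesis for a Given Delay

**Proposition 2.** *For any architecture and a given $K$, it is decidable whether a scheduler with delay $K$ enforces opacity. If one exists, a finite-state one is computable.*

*Proof.* A *configuration* consists of the state estimate for the readings so far, the queued events with their ages, and a flag *arrived*, *released* or *idle*. The initial configuration is idle. In an idle configuration, any possible next reading may arrive. In any other configuration, the defender releases the head of a queue or, if no queued event has age $K$, becomes idle. There are finitely many configurations.

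For an enforcing scheduler, let $Z_y$ be the set of configurations that occur with total output $y$. These sets satisfy three conditions.

1. $Z_\epsilon$ contains the initial configuration, and each $Z_y$ is closed under arrivals. Each non-idle member of $Z_y$ can become idle within $Z_y$, or release some $e$ and enter $Z_{ye}$.
2. Each member of $Z_y$ is reachable within $Z_y$, without releases, from an entry point. For $y=\epsilon$, the entry point is the initial configuration. For $y=y'e$, the entry points are the members obtained by releasing $e$ from $Z_{y'}$.
3. Each nonempty $Z_y$ has a member, flagged *released* or *idle*, whose estimate is not contained in $X_S$.

Conversely, given such sets, take all strategies whose moves stay within them. By 1 and 2, the configurations occurring with output $y$ are exactly those of $Z_y$. By 3, opacity is enforced.

The conditions relate only a node of the tree $E_o^*$ and its children. They therefore define a finite tree automaton with trivial acceptance. Its nonemptiness is decidable, and a solution can be generated by a finite automaton reading $y$. This automaton and the current configuration determine the permitted moves. ∎

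### C. A Necessary Condition

Let $\pi(u)\in\mathbb N^{E_o}$ count the events in a string or path $u$, and let $\|\cdot\|$ be the $\ell_1$ norm. A *curve* is a finite nonempty sequence of points in $\mathbb R^{E_o}$. The curve $\hat u$ lists the count vectors of the prefixes of $u$.

A *coupling* of two curves is a sequence of index pairs from their first points to their last points, advancing one or both indices by one at each step. Its *width* is the largest distance between coupled points. The least width is the discrete Fréchet distance $\delta$, which satisfies the triangle inequality. Distances between curves always refer to $\delta$.

**Lemma 2.** *Suppose a scheduler with delay $K$ enforces opacity. For every $w\in L$ there is $v\in M$ such that $\delta(\hat w,\hat v)\le2K$ and, for each $i$, deleting at most $K$ final events from $P_i(w)$ gives a prefix of $P_i(v)$.*

*Proof.* Take $\sigma\in\Pi$. The string $y=\sigma(w)$ is displayed at some $v\in L_{NS}$. Couple each prefix of $y$ with the prefixes of $v$ at which it is displayed. This gives $\delta(\hat y,\hat v)\le K$, and likewise $\delta(\hat y,\hat w)\le K$. Moreover, $P_i(y)$ is a common prefix of $P_i(w)$ and $P_i(v)$, and $|w|-|y|\le K$. ∎

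## IV. Single-Event Sensors

In this section all sensors are single-event.

### A. Characterization of Enforceability

A *presentation* is an accessible automaton over $E_o$ that generates $L$ and has a set of *good* states with two properties. The set is closed under predecessors, and $M$ consists of the labels of the initial paths ending in it. Such paths are also called good.

Eliminating the unobservable transitions of $G$ gives a presentation with at most $N$ states, in which a state is good if it can reach $X\setminus X_S$ in $G$. The subset construction then gives a deterministic presentation.

A *component* is a strongly connected component, possibly a single state without edges. The *chain* of a path is the sequence of components it visits.

**Definition 3** (Covering). A curve *$\eta$-fits* a component $J$ if it is within distance $\eta$ of $x+\hat u$ for some integer vector $x$ and some path $u$ in $J$. We say that $J$ *covers* $C$, written $C\preceq J$, if for some $\kappa$ the curve of every path in $C$ $\kappa$-fits $J$. A sequence $C_1,\dots,C_k$ *embeds* in $J_1,\dots,J_l$ if $C_j\preceq J_{\varphi(j)}$ for all $j$, for some nondecreasing $\varphi$.

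Both relations are reflexive and transitive. Fix a presentation with $n$ states, and let $\kappa$ serve for all its covering pairs. If a curve $\eta$-fits $C$ and $C\preceq J$, then it $(\eta+\kappa)$-fits $J$. Whenever we cut a curve into pieces, consecutive pieces share an endpoint.

**Lemma 3.** *Let a curve $p$ starting at $p_0$ be cut into $k$ pieces, the $j$th being within distance $\eta$ of a translate of $\hat u_j$. Let $v=s_1u_1\cdots s_ku_k$ with all $|s_j|<n$. Then $p$ and $p_0+\hat v$ have a coupling of width at most $k(2\eta+n)$. It matches piece $j$ with $u_j$, and the first point of that piece with $s_j$.*

*Proof.* Concatenate the given couplings. The error grows by less than $n$ along each $s_j$, and by at most $2\eta$ along each $u_j$. ∎

**Theorem 2.** *For any number of single-event sensors and any presentation, the following are equivalent.*

*(a) Some scheduler with finite delay enforces opacity.*

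*(b) For some $\Delta$, every $w\in L$ has a $v\in M$ with $\delta(\hat w,\hat v)\le\Delta$.*

*(c) The chain of every initial path embeds in the chain of a good path.*

*Proof.* (a)⇒(b) is Lemma 2.

(b)⇒(c). Let an initial path have chain $C_1,\dots,C_k$. For each $i$, choose a closed path $z_i$ at the state where the path enters $C_i$. Choose it to contain, for every $J$ not covering $C_i$, a factor whose curve does not $\Delta$-fit $J$. Insert $z_i^n$ at that state, and apply (b) to the resulting string.

The good path obtained changes component fewer than $n$ times. Hence some copy of $z_i$ is coupled with a stretch inside a single component $J_i$. All factors of $z_i$ then $\Delta$-fit $J_i$, so $C_i\preceq J_i$. The components $J_i$ occur in order.

(c)⇒(b). Cut a path according to its chain, attaching each connecting edge to the next piece. The pieces $(\kappa+1)$-fit successive components of a good path. Join the fitting paths by shortest paths, starting from an initial state, and apply Lemma 3.

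Thus (c) does not depend on the presentation. For the remaining implication we use a deterministic one.

(c)⇒(a). Choose one representative from each class of mutually covering components. A *profile* is a nonempty sequence of at most $n$ representatives in which neighbours are incomparable. Every chain has a profile such that each embeds in the other. To obtain it, repeatedly delete an entry covered by a neighbour, and then pass to representatives.

Let the *height* $h(J)\ge1$ be the largest length of a strictly increasing sequence of components ending in $J$. Put
$$\eta_0=1,\qquad \eta_h=2n(2\eta_{h-1}+2\kappa+n).$$
An integer curve $p$ starting at $0$ is *admissible at a state $q$* if there is a profile $S_1,\dots,S_k$ such that:

- the profile embeds in the chain of some initial path to $q$;
- $p$ can be cut into $k$ pieces, the $j$th of which $\eta_{h(S_j)}$-fits $S_j$.

The one-point curve $(0)$ is admissible at every state.

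*Step 1: an admissible curve can follow any continuation.* Let $p$ be admissible at $q$. We claim that there is a point $z$, within $\eta_n$ of the end of $p$, with the following property. For every path $u$ from $q$ to a state $q'$, the curve $p$ followed by $z+\hat u$ is admissible at $q'$.

The last piece of $p$ is within $\eta_{h(S_k)}$ of some $x+\hat u_0$, with $u_0$ a path in $S_k$. Set $z=x+\pi(u_0)$. Let $u$ have chain $C_1,\dots,C_r$, and cut $z+\hat u$ into pieces that $1$-fit these components. Let $i\ge0$ be maximal such that $S_k$ covers all of $C_1,\dots,C_i$.

By Lemma 3, $u_0$ has an extension $u_0u_1$ in $S_k$ such that the first $i$ pieces together are within $n(2\kappa+2+n)\le\eta_1$ of $z+\hat u_1$. Append $z$ and these pieces to the last piece of $p$. The error is zero at $z$, so the old and new errors do not add. The extended piece therefore still $\eta_{h(S_k)}$-fits $S_k$.

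The pieces now correspond to the sequence
$$U=S_1,\dots,S_k,C_{i+1},\dots,C_r.$$
This sequence embeds in the chain of an initial path to $q'$, and hence in a profile $S'$ of that chain. For each position of $S'$, merge the pieces mapped to it, using a one-point piece if there are none. Let $T$ be the entry at that position, and let $h=h(T)$. There are two cases.

- Some $S_j$ mapped there equals $T$. No neighbour of $S_j$ in $U$ is covered by $S_j$, by the definition of a profile and the maximality of $i$. So nothing else is mapped there, and the piece keeps its tolerance $\eta_h$.
- Otherwise, every $S_j$ mapped there has height less than $h$. Each of the at most $2n$ pieces then $(\eta_{h-1}+\kappa)$-fits $T$. By Lemma 3, the merged piece $\eta_h$-fits $T$.

This proves the claim.

*Step 2: every admissible curve has an explanation in $M$.* Let $p$ be admissible at some state, with profile $S_1,\dots,S_k$. By (c), a good path visits components $J_1,\dots,J_k$ in order, with repetitions allowed, such that $S_j\preceq J_j$. Piece $j$ of $p$ $(\eta_n+\kappa)$-fits $J_j$, by means of some path $u_j$.

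Join these paths into a good path $v=s_1u_1\cdots s_ku_k$ with $|s_j|<n$. Lemma 3 couples $p$ with $\hat v$ with width at most $B_0=n(2\eta_n+2\kappa+n)$.

At every coupled pair, the prefix of $p$ is admissible at the state reached by the prefix of $v$. Along $s_1$ this prefix is $(0)$. Along $u_j$ and $s_{j+1}$, the profile $S_1,\dots,S_j$ serves, because $J_1,\dots,J_j$ have been visited.

*Step 3: the scheduler.* For each admissible $p$, fix $v$ and the coupling from Step 2. Define a strategy $\sigma_p$ that maintains a curve as follows.

- While the input is a prefix of $v$, the curve is the longest prefix of $p$ coupled with the input.
- Otherwise write the input as $v'u$, where $v'$ is its longest common prefix with $v$. The curve is the one for $v'$ followed by $z+\hat u$, with $z$ from Step 1.

Since the presentation is deterministic, $u$ labels a path from the state reached by $v'$. So the maintained curve is always admissible, and it only grows. Put $B=B_0+\eta_n$. Every point of the curve is within $B$ of the count vector of a prefix of the input. The last point is within $B$ of the count vector of the whole input.

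The output is a fixed function of the curve. Scan its points in order. At a point $x$, consider the events $e$ in a fixed order, and release $e$ until at least $x_e-B$ copies have been released in total. Only events that have occurred are released, and at most $2B$ copies of each event are waiting. Hence all $\sigma_p$ have delay $2BmN$.

Let $\Pi$ be the set of these strategies. Each output on $L$ comes from an admissible curve $p'$. The strategy $\sigma_{p'}$ gives the same output on its own string $v\in M$. So (1) holds, and Lemma 1 gives (a). ∎

### B. Deciding Covering for Three Events

For a strongly connected labelled graph $H$, let $V(H)$ be the convex cone generated by the count vectors of its simple cycles. It describes the long-run event frequencies of $H$. These frequencies do not determine covering.

**Example 2.** Let $C$ be one state with loops $e_1,e_2,e_3$. Let $J$ have two states, the first with loops $e_1,e_3$ and the second with a loop $e_2$. Join them in both directions by $e_3$. Both cones are the whole nonnegative orthant. However, for large $k$, following $(e_1^ke_2^k)^k$ within a fixed distance requires at least $2k-1$ changes of state. Each change emits $e_3$, so $C\not\preceq J$. □

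**Theorem 3.** *There is a polynomial $\kappa(n)$ with the following property. Let $C$ and $J$ be strongly connected graphs with at most $n$ states, labelled by at most three events. If $C\preceq J$, then every path $u$ in $C$ has a path $v$ in $J$ with $\delta(\hat u,\hat v)\le\kappa(n)$.*

In this subsection, a *constant* is a quantity bounded by a polynomial in $n$. The constants $c,c_1,c_2,\dots$ do not depend on the thresholds $\mu,\rho,\Lambda$ chosen later. We use two elementary facts.

**(F1)** Read a path and remove each simple cycle as soon as it closes. The partial sums of the count vectors of these cycles form a curve, the *skeleton* of the path. It is within distance $n$ of the curve of the path, because what remains is always a simple path.

**(F2)** For every $x\in V(J)$ and every state of $J$, some path from that state has count vector within $7n$ of $x$. Indeed, by Carathéodory's theorem, $x$ is a nonnegative combination of at most three simple cycles. Round the coefficients down and connect the cycles.

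**Lemma 4.** *Let $H$ be strongly connected with at most $n$ states and $\dim V(H)\le2$. Let $p$ be a curve starting at $0$ whose increments lie in $V(H)$ and have norm at most $2n$. At every state of $H$ there is a closed path whose curve is within $c_1=O(n^2)$ of $p$.*

*Proof.* Dimension $0$ is trivial. In dimension $1$, walk to a cycle, repeat it, and return.

In dimension $2$, the cone is generated by the count vectors of two simple cycles. Use these as a basis. Let $s$ be a closed path at the given state, of length at most $3n$, that meets both cycles. The coordinates of $\pi(s)$ lie in $[0,3n]$.

Cut $p$ into phases, ending a phase as soon as both coordinates have grown by $3n$. For each phase traverse $s$ once. Insert enough copies of the two cycles that the path then lags behind $p$ by a vector with coordinates in $[0,1)$. The required numbers of copies are nonnegative, except possibly in an unfinished last phase, where we replace a negative number by zero.

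In each phase one coordinate grows by less than $5n$. Up to $O(n^2)$, both curves therefore move monotonically along the same segment, parallel to the other basis vector. ∎

Assume from now on that $C\preceq J$. Repeating a cycle of $C$ and applying (F1) shows that $V(C)\subseteq V(J)$. If $\dim V(J)\le2$, Theorem 3 follows by applying Lemma 4 to the skeleton of $u$. In particular, for two events, covering is exactly inclusion of cones.

Suppose $\dim V(J)=3$. Write
$$V(J)=\{x\mid \nu(x)\ge0\text{ for all }\nu\in\mathcal N\},$$
with one integer normal for each facet. Cross products of cycle vectors give normals with $|\nu(x)|\le n^2\|x\|$. Distinct normals are linearly independent.

Fix $\nu\in\mathcal N$. In both graphs, $\nu$ is nonnegative on cycles. In each graph let $\phi(q)$ be the least $\nu$-value of a path from a fixed state to $q$. Give an edge from $q$ to $q'$ labelled $e$ the *weight*
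$$\nu(\pi(e))+\phi(q)-\phi(q').$$
Weights are nonnegative integers bounded by a constant $c$. The weight $|u|_\nu$ of a path differs from $\nu(\pi(u))$ by at most $c$, and equals it when $u$ is closed.

A *block* is a component of the subgraph of edges of weight zero. Its cone lies in the plane $\ker\nu$. A path splits into *visits*: maximal stretches inside a block, possibly single states, separated by single edges. There are at most $n(|u|_\nu+1)$ visits.

An *escort* of a path $u$ in $C$ is a path in $J$ with one marked position for each visit of $u$. The marks occur in order and may coincide. The cone of the block at each mark must contain the cone of the corresponding block of $C$.

**Lemma 5.** *Every path $u$ in $C$ has an escort in which consecutive marks are joined by simple paths, and whose weight between any two marks exceeds the weight of $u$ between the corresponding visits by at most a constant $c_2$.*

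*Proof.* Let $f(u)$ be the least weight of an escort, and let $\Delta$ witness $C\preceq J$.

We first bound $f(u)-|u|_\nu$ in terms of $\Delta$. Into each visit insert $z^k$, where $z$ is a closed path in its block that contains $\gamma^k$ for every simple cycle $\gamma$ of the block. The weight is unchanged. The new path $\Delta$-fits $J$ by means of a path $v$, so
$$|v|_\nu\le|u|_\nu+\Delta',$$
where $\Delta'$ is independent of $u$ and $k$.

The number of visits of $v$ is therefore bounded independently of $k$. For large $k$, some copy of each $z$ is coupled with a stretch inside one visit of $v$. Each $k\pi(\gamma)$ is then within $2\Delta+n$ of the cone of that block. There are finitely many blocks and their cones are closed, so for large $k$ this forces $\pi(\gamma)$ into the cone. Thus $v$ is an escort, and $f(u)\le|u|_\nu+\Delta'$.

Next we remove the dependence on $\Delta$. If $u$ is closed, an escort of $u^k$ contains $k$ successive escorts of $u$. Hence
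$$kf(u)\le f(u^k)\le k|u|_\nu+\Delta'$$
for all $k$, and so $f(u)\le|u|_\nu$. Any path can be closed with fewer than $n$ edges. Consequently,
$$f(u)\le|u|_\nu+nc\quad\text{for every path }u\text{ in }C.\tag{2}$$

Take an escort of least weight, and remove cycles between consecutive marks. Its part between any two marks could be replaced by an optimal escort of the corresponding factor of $u$, attached by two paths of length less than $n$. Minimality and (2) give the claim with $c_2=3nc$. ∎

*Proof of Theorem 3.* Let $\mu$ and $\rho$ be thresholds to be chosen. Cut $u$ into *windows*, each being the shortest prefix of the remaining path with weight at least $\mu$ for every normal. An unfinished window may remain at the end.

Each window has weight at most $\mu+c$ for some normal $\nu$. Choose one and call it the *type* of the window. With respect to its type, a window has at most $n(\mu+c+1)$ visits.

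A vector is *heavy* in a window if it occurs at least $\rho$ times as an increment of the skeleton of one of these visits. A finished window is *flexible* if it has two nonparallel heavy vectors, and *straight* otherwise. An *epoch* is a maximal sequence of consecutive flexible windows of the same type.

We construct $v$ window by window. Let the *offset* $o$ be the count vector of the constructed part of $v$ minus that of the processed part of $u$. Put $c_3=\max(7n,2c_1)$. For a constant $\omega\ge c_3$ independent of the thresholds, we maintain
$$\begin{aligned}&\|o\|\le\omega&&\text{at the start of each window},\\&|\nu(o)|\le n^2c_3&&\text{at the start of each epoch of type }\nu.\end{aligned}\tag{3}$$
Initially $o=0$.

*Flexible windows.* Take an escort of the whole epoch as in Lemma 5. A visit divided between windows uses the same mark in each. Walk to the start of the escort and follow it, making two kinds of insertion.

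- At each mark, insert a closed path in its block that follows the skeleton of the visit, using Lemma 4. This adds no weight.
- At the end of each window, insert copies of a closed path of positive weight and length at most $3n$, until $v$ has at least the weight of $u$ in this epoch. At most $\mu+c$ copies are needed.

Just after an insertion of the second kind, the excess weight of $v$ is at most $3nc$. The same bound holds after the initial walk. Until the next such insertion, the excess at window ends rises by at most $c_2$, by Lemma 5. Together with (3), this gives $|\nu(o)|\le c_4$ at every window end in the epoch.

It remains to control the offset along $\ker\nu$. Let $\nu'$ be the type of the next window if that differs from $\nu$, and any other normal otherwise. By Cramer's rule there is a target $o^*$ such that
$$\nu(o^*)=\nu(o),\qquad \nu'(o^*)=0,\qquad \|o^*\|\le c_5.$$
Set $\omega=c_5+c_3$.

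Choose nonparallel heavy vectors $g,g'$, and the one or two visits in which they are heavy. Fix all other insertions in the window. Let $\tilde o$ be the final offset that would result if the insertions for the chosen visits followed their skeletons exactly.

Then $o^*-\tilde o\in\ker\nu$. Its norm is bounded by a constant depending on $\mu$ but not on $\rho$, since the numbers of visits and insertions are so bounded. Write
$$o^*-\tilde o=tg+t'g'.$$
By Cramer's rule, $|t|$ and $|t'|$ also have a bound independent of $\rho$. Choose $\rho$ at least this bound.

Spread $tg$ evenly over the occurrences of $g$ in its chosen skeleton, and likewise $t'g'$. Each affected increment is multiplied by a number in $[0,2]$, so Lemma 4 applies to the modified skeletons. Using the resulting insertions changes no weight and brings the final offset within $2c_1$ of $o^*$. This preserves (3). Inside the window, the two curves stay within a constant distance, because they follow the same skeletons up to these bounded changes.

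*Straight windows.* Let $g$ be a heavy vector, or $0$ if there is none. There are at most $(n+1)^3$ count vectors of simple cycles. Hence, apart from skeleton increments that are multiples of $g$, the window has total length at most a constant $R$ depending on $\mu$ and $\rho$. Its count vector is $\lambda g+r_0$ with $\lambda\ge0$ and $\|r_0\|\le R$. Put
$$\Lambda=\mu+n^2R,\qquad \lambda'=\max(0,\lambda-\Lambda),\qquad r=(\lambda-\lambda')g+r_0.$$

Every normal $\nu'$ satisfies $\nu'(r)\ge\mu-c$. If $\lambda'=0$ or $\nu'(g)=0$, this holds because the window is finished. Otherwise $\nu'(g)\ge1$, and $\nu'(r)\ge\Lambda-n^2R=\mu$.

By Lemma 5, some block of $J$ has $g$ in its cone. Walk to it and follow the segment from $0$ to $\lambda'g$ by Lemma 4. The displacement still needed to make the offset zero is $r-o'$, where $\|o'\|\le\omega+n+c_1$. Choose
$$\mu\ge c+n^2(\omega+n+c_1).$$
Then $r-o'\in V(J)$. By (F2), a path of length bounded by a constant reduces the norm of the offset to at most $7n$. This preserves (3). Up to a constant, both curves move monotonically along the same segment throughout the window.

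*The unfinished window.* Follow an escort and insert paths for the skeletons, with no correction. The number of visits is bounded by a constant, and so is the error.

The choices are made in the order $\omega,\mu,\rho,\Lambda$. Each is polynomial in $n$ and in the preceding ones. Hence $\delta(\hat u,\hat v)$ is bounded by a polynomial in $n$. ∎

*Proof of Theorem 1(i).* For one sensor, Proposition 1 reduces the problem to equivalence of finite automata, which is in PSPACE.

For at most three single-event sensors, use the presentation with at most $N$ states. The strings within distance $\kappa(N)$ of a path in $J$ are recognized by an automaton of polynomial size. It guesses the coupling and stores a state of $J$ and the offset. By Theorem 3, $C\preceq J$ is therefore an inclusion between automata of polynomial size. Chains have length at most $N$, so condition (c) of Theorem 2 can be checked in polynomial space.

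On a positive instance, apply Proposition 2 with $K=0,1,2,\dots$ until it succeeds. ∎

## V. Undecidability for the Remaining Architectures

### A. A Weighted Automaton

The following construction adapts the checkers of [10], [11].

**Lemma 6.** *From a deterministic counter machine $Z$ with initially empty counters, one can construct a nondeterministic automaton $W$ with weights in $\{-1,0,1\}$, in which every state has an outgoing transition, such that:*

*i) If $Z$ halts, then for some $\kappa$ every word has a run from the initial state all of whose factors have weight at most $\kappa$.*

*ii) If $Z$ does not halt, then for every $\kappa$ there is a word $x$ such that every run on $x$, from any state, has a factor of weight greater than $\kappa$. Moreover, adjacent letters of $xx$ differ.*

*Proof.* The transitions of $Z$ are increments, decrements of a positive counter, and zero tests. Add two counters, numbered $1$ and $2$. After each original instruction, increment counter $1$, move its content to counter $2$, and move it back. Then no transition is a self-loop, and in an infinite computation counter $1$ has arbitrarily large drops.

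The alphabet $\Gamma$ consists of the transitions of $Z$ and a separator $\#$. Let $D_i(\gamma)$ be the effect of $\gamma$ on counter $i$. The automaton returns to its initial state on each $\#$, with weight zero. It reads each segment between separators in one of the following modes.

- *Default.* Each letter $\gamma$ has weight $-D_1(\gamma)$.
- *Control error.* With weight zero, follow the control graph of $Z$ from its initial state until a letter fails to continue the path.
- *False zero test on $i$.* Use weights $-D_i(\gamma)$ until some zero test of counter $i$, which has weight $1$.
- *False decrement of $i$.* Use weights $D_i(\gamma)$ until some decrement of counter $i$, which has weight $0$.

In the last three modes, the indicated letter must be found before $\#$ can be read. The rest of the segment then has weight zero.

Suppose $Z$ halts in $t$ steps. Read every prefix of its computation in the default mode. Any other segment has a first error among its first $t+1$ letters, and we read it in the mode for that error. Every segment then has total weight at most zero and at most $t+1$ nonzero weights. An unfinished last segment is treated as if $\#$ followed. So $\kappa=2t+2$ works.

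Suppose $Z$ does not halt. Let $x_0$ be a prefix of its computation in which counter $1$ drops by more than $\kappa$, and put $x=(x_0\#)^{\kappa+2}$. After the first $\#$, any run is in the initial state. On each later segment, the default mode gives a factor of weight greater than $\kappa$, the control mode fails, and the other modes have total weight at least $1$. There are $\kappa+1$ such segments, which proves ii). ∎

### B. Encoding in the Sensors

**Theorem 4.** *Under Assumption 1, Problem 1 is undecidable for every architecture of either of the following kinds:*

*(A) there are at least two sensors, and one has at least two events;*

*(B) there are at least four sensors, all single-event.*

*This holds even if all events are observable, and even if the scheduler must consist of a single strategy.*

*Proof.* We reduce from the halting problem for counter machines [13].

In case (A), take events $a,b$ of one sensor and an event $c$ of another, and let $d$ denote the empty string. In case (B), take four events $a,b,c,d$. Let $\beta$ be a string containing one event of each remaining sensor. Write $\Gamma=\{1,\dots,\ell-2\}$, and put $u_j=a^{j+1}b^{\ell-j-1}$ for $0\le j\le\ell-2$. Define *frames* and *terminators* by
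$$F_j=u_j\,c\,d\,\beta\quad(j\in\Gamma),\qquad T_i=u_0\,c^i\,d\,d\,\beta\quad(i=0,1,2).$$

The system $G$ is the disjoint union of two parts, each with an initial state.

- The secret part generates the prefixes of $\big(\bigcup_j F_j^+T_1\big)^*$.
- The non-secret part is obtained from $W$. A transition with letter $j$ and weight $\theta$ is replaced by paths reading $F_j^+T_i$, for all $i$ with $1+\theta\le i\le2$.

Every cycle contains all events of some frame, so Assumption 1 holds. The language of the non-secret part is $L_{NS}=M$.

*($Z$ halts.)* Take $\kappa$ from Lemma 6(i). Let $\sigma$ release all events other than $c$ immediately, and store the events $c$. Whenever a string $u_j$ is completed, it releases one $c$: at once if one is stored, and otherwise at the next step if that step reads $c$. It also releases one $c$ whenever more than $\kappa$ are stored. This strategy has capacity $\kappa$, and it is the identity on the secret part.

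Let $w\in(\bigcup_jF_j^+T_1)^*$, and take the run of Lemma 6(i) on the word that $w$ encodes. Follow this run in the non-secret part, using the same frames as $w$. At a transition of weight $\theta$, with $s$ events stored, choose the terminator $T_i$ with
$$i=1+\max(\theta,-s).$$
The number stored becomes $\max(s+\theta,0)$. This is the largest weight of a possibly empty suffix of the run so far, so it is at most $\kappa$. Also $s+i\ge1$. Hence exactly one $c$ is released after every $u_j$, and the output is $w$.

Thus $\{\sigma\}$ satisfies (1). Since $M=L_{NS}$, it enforces opacity.

*($Z$ does not halt.)* Suppose some scheduler with delay $K\ge1$ enforces opacity. Below, the constants in $O(\cdot)$ depend only on $G$. Choose $\kappa,r,k$ sufficiently large in terms of $G$ and $K$, and take $x$ from Lemma 6(ii). Let $w$ encode $x^r$, with each letter $j$ written as $F_j^kT_1$.

Take $v\in M$ from Lemma 2, and add $O(1)$ events to complete its last transition of $W$. Then $\delta(\hat w,\hat v)=O(K)$, and $v$ encodes a run of $W$ on some word $x'$.

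The linear form $\ell\pi_c-\pi_a-\pi_b$ vanishes on frames and equals $\ell(i-1)$ on $T_i$. It is $O(1)$ on the prefixes of $w$, hence $O(K)$ on the prefixes of $v$. Since $\theta\le i-1$, every factor of the run has weight at most $O(K)$, which is less than $\kappa$. Therefore
$$x\text{ is not a factor of }x'.\tag{4}$$

In case (A), the projection onto $\{a,b\}$ determines the encoded word. By the second part of Lemma 2, $x'$ begins with $x$. This contradicts (4).

In case (B), the form $\ell\pi_d-\pi_a-\pi_b$ vanishes on frames and equals $\ell$ on terminators. So coupled stretches of $w$ and $v$ contain the same number of terminators up to $O(K)$. In particular,
$$|x'|\le|x^r|+O(K).\tag{5}$$

Each stretch $F_j^k$ of $w$ is coupled with a stretch of $v$ that has $O(K)$ terminators. That stretch contains a power $F_{j'}^{k'}$, where $k'$ grows without bound with $k$. The count vector of this power is within $O(K)$ of a multiple of $\pi(F_j)$. Distinct frames have nonparallel count vectors, so $j'=j$ for large $k$.

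These powers occur in order. They belong to distinct transitions of the run, because adjacent letters of $x^r$ differ. Thus $x^r$ is a subsequence of $x'$. By (5), only $O(K)$ letters of $x'$ are left over. For large $r$, one of the $r$ copies of $x$ is therefore uninterrupted, which contradicts (4). ∎

*Proof of Theorem 1(ii).* Every architecture outside part i) is of kind (A) or (B). A computable bound on the least delay, together with Proposition 2, would decide Problem 1. ∎

## VI. Conclusion

For live systems in which every sensor fires on every cycle, we have determined when an algorithm can tell whether delays protect a secret from an eavesdropper who knows the scheduler. This is possible for one sensor and for up to three single-event sensors, and for no other architecture.

The positive results use nondeterministic schedulers and an eavesdropper without a clock. For two or three single-event sensors, we have not settled the problem when the scheduler must be deterministic or when a sensor may stay silent indefinitely.
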